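# Christoffel thinning: Near-isometric dimension reduction in $L^p$ for arbitrary finite sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension reduction asks how many coordinates are needed to represent $n$ points of $L^p$ with all distances correct to within a factor $1\pm\varepsilon$. For $p=1$, the best known upper bound is $O(n/\varepsilon^2)$, and the true dependence on $\varepsilon$ has remained open. For $p>2$, it was not known whether $O(n)$ of the original coordinates ever suffice in general. We address both questions with the Christoffel function of the secant set, a tool from optimal sensor placement. We show that its integral is $O_p(n)$, and use this to prove that $n\varepsilon^{-\gamma}\operatorname{polylog}(1/\varepsilon)$ reweighted coordinates suffice, where $\gamma=\max\{1,2p/(p+2)\}$. For every $p$, this determines the number of coordinates that must be retained, up to the polylogarithmic factor. For $p=1$ and polynomially small $\varepsilon$, we prove a matching lower bound for arbitrary nonlinear embeddings. In that range, the optimal dimension in $\ell^1$ is therefore $\min\{n/\varepsilon,n^2\}$ up to logarithms.

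## 1 Introduction

Reducing the dimension of a finite set while preserving its distances is a basic problem in metric geometry and data analysis. In Hilbert space, $O(\varepsilon^{-2}\log n)$ dimensions suffice for $n$ points and relative error $\varepsilon$ [14]. Much less is understood in other $L^p$ spaces, including $L^1$, whose finite metrics are the weighted sums of cuts.

Ball [5] showed that $\binom n2$ coordinates preserve all distances exactly, and that quadratically many can be necessary when $p<2$. The classical way to do better is to discretize the linear span of the points. For fixed $\varepsilon$, this gives $O(n\log n)$ coordinates when $p=1$ [23] and $O(n^{p/2}\log n)$ when $p>2$ [8]. Newman and Rabinovich [18] used spectral sparsification [6] to obtain $O(n/\varepsilon^2)$ for $p=1$. Schechtman [22] extended the linear dependence on $n$ to all $p<2$, with a larger power of $1/\varepsilon$. Neither argument covers $p>2$.

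In the other direction, Brinkman and Charikar [9] showed that $\ell^1$ requires polynomial dimension. Andoni, Charikar, Neiman and Nguyen [3] raised the lower bound to $n^{1-O(1/\log(1/\varepsilon))}$; see also [19]. This leaves a large gap as $\varepsilon$ decreases. At $\varepsilon=n^{-1/2}$, for example, these results only place the dimension between orders $n$ and $n^2$.

We show that the answer in this example is $n^{3/2}$, up to logarithms. Our starting point is the work of Rowbottom, Huang, Schönlieb and Adcock [1]. They place sensors using the Christoffel function of the *secant set* of a nonlinear model, rather than that of a subspace approximating it. We apply this idea to a finite subset of $L^p$ and obtain:

1. A bound of order $n$ on the integral of the secant Christoffel function, for every $1\le p<\infty$.
2. A procedure, **Christoffel thinning**, that retains $n\varepsilon^{-\gamma}\operatorname{polylog}(1/\varepsilon)$ coordinates. This improves the power of $1/\varepsilon$ in [18, 22] to one, and extends the linear dependence on $n$ to $p>2$.
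3. A matching lower bound for coordinate selection, for every $p$.
4. A matching lower bound for all embeddings into $\ell^1$, when $\varepsilon$ is polynomially small in $n$.

Working with secants is essential. Preserving the whole span can require dimension of order $n^{p/2}$ when $p>2$ [7]. When $p=1$, it can require retaining order $n/\varepsilon^2$ coordinates, because the problem includes cut sparsification [4].

## 2 Setup and background on Christoffel sampling

Let $(\Theta,\rho)$ be a measure space, $1\le p<\infty$ and $\|\cdot\|$ the norm of $L^p_\rho$. Let $X$ be a set of at most $n$ real functions on $\Theta$ that are distinct in $L^p_\rho$. Throughout, $n\ge2$, $0<\varepsilon\le1/2$, logarithms are to base two, and $\lesssim$ hides constants depending only on $p$.

**Definition 2.1 (Accurate designs).** A *design* of size $m$ consists of points $\theta_1,\dots,\theta_m\in\Theta$ and weights $w_i>0$. Write $\|f\|_w^p=\sum_iw_i|f(\theta_i)|^p$. The design is *$\varepsilon$-accurate* for $X$ if
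$$(1-\varepsilon)\|f-g\|\le\|f-g\|_w\le(1+\varepsilon)\|f-g\|,\qquad\forall f,g\in X.\tag{1}$$

Let $m_p(n,\varepsilon)$ be the least $m$ such that every such $X$ has an $\varepsilon$-accurate design of size at most $m$. Let $d_p(n,\varepsilon)$ be the least $d$ such that every such $X$ admits a map $T:X\to\mathbb R^d$, not necessarily linear, for which $\|Tf-Tg\|_p$ obeys the bounds in (1). A design gives the map $f\mapsto(w_i^{1/p}f(\theta_i))_i$, so $d_p\le m_p$.

Following [1], with $p$ in place of $2$, define
$$\mathbb S(X)=\left\{\frac{f-g}{\|f-g\|}:f\ne g\in X\right\},\qquad K(X)(\theta)=\max_{h\in\mathbb S(X)}|h(\theta)|^p,\qquad C(X)=\int_\Theta K(X)\,d\rho .$$
The *Christoffel function* $K(X)$ measures the largest share of any distance that is carried by a given location. Sampling from such functions was developed for subspaces in [12] and for nonlinear models in [2]. Eskenazis [13] used a related envelope to reduce dimension in $\ell^p$ with additive error, under the hypothesis that the envelope has small norm. We make no hypothesis on $X$.

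## 3 Theoretical results

### 3.1 The Christoffel constant

There are order $n^2$ secants, so $C(X)\le n^2$ trivially. In fact, they behave as if there were only order $n$ of them.

**Theorem 3.1.** *For every $1\le p<\infty$ and every $X$ as above, $C(X)\lesssim n$.*

For $p=2$, this follows by comparison with the span of $X$. For $p>2$, that comparison gives only $n^{p/2}$, and our proof uses the metric structure of $X$ instead.

### 3.2 Main results

Set
$$\gamma=\max\left\{1,\frac{2p}{p+2}\right\}.$$

**Theorem 3.2.** *For every $1\le p<\infty$,*
$$m_p(n,\varepsilon)\lesssim n\,\varepsilon^{-\gamma}\big(\log(1/\varepsilon)\big)^{\gamma(3p+4)+1}.$$

The bound has no factor of $\log n$. Also, $\gamma<2$ for every $p$, so the dependence on $\varepsilon$ is better than the rate of independent sampling. The next result shows that the exponent is correct.

**Theorem 3.3.**

*(a) For every $1\le p<\infty$, we have $m_p(n,\varepsilon)\gtrsim\min\{n\varepsilon^{-\gamma},n^2\}$.*

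*(b) For every $\alpha>0$, there is $c_\alpha>0$ such that $d_1(n,\varepsilon)\ge c_\alpha\min\{n/\varepsilon,n^2\}$ whenever $\varepsilon\le n^{-\alpha}$.*

Exact designs of size $\binom n2$ always exist (see §A.1). Thus Theorems 3.2 and 3.3(a) determine $m_p(n,\varepsilon)$ for all parameters, up to a power of $\log(1/\varepsilon)$. Part (b) gives the following.

**Corollary 3.4 (Dimension reduction in $\ell^1$).** *If $n^{-1}\le\varepsilon\le n^{-\alpha}$, then*
$$c_\alpha\,\frac n\varepsilon\le d_1(n,\varepsilon)\le C\,\frac n\varepsilon\,\log^8(1/\varepsilon),$$
*where $C$ is universal. If $\varepsilon\le1/n$, then $d_1(n,\varepsilon)$ has order $n^2$.*

In this range, no embedding into $\ell^1$ improves on coordinate selection by more than logarithmic factors.

**Remark 3.5 (Linear maps).** For $p\ne2$, linear maps of bounded distortion can require dimension of order $n$ [16]. Theorem 3.2 shows that this lower bound is sharp for $p>2$ as well.

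## 4 Christoffel thinning

As in [1], the Christoffel function can be used once or recomputed as the design changes.

### 4.1 Offline sampling

Draw $\theta_1,\dots,\theta_m$ independently with density $K(X)/C(X)$, and set $w_i=C(X)/(mK(X)(\theta_i))$. For $h\in\mathbb S(X)$, the quantity $\|h\|_w^p$ is an average of independent variables in $[0,C(X)]$ with mean one. By Theorem 3.1, the Chernoff bound and a union bound, $m\lesssim n\varepsilon^{-2}\log n$ points suffice.

### 4.2 Online thinning

For Theorem 3.2, we start from an exact finite design and repeat the following steps.

1. Write the relevant secants as differences $u_a-u_b$ of a nearly linear number of locally centred functions.
2. Compute a ranked version of the Christoffel function from the $u_a$. Leave unchanged the coordinates where it is large.
3. Reweight the other coordinates by a partial colouring, so that a fixed fraction of the weights vanish.

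The first step is a local form of the mean-adjusted snapshots that stand in for secants in [1, §4.2]. It uses a metric version of the sublinear expander decomposition of [10], which builds on [15].

The gain in $\varepsilon$ comes from the third step. We preserve the norm of each truncated $u_a$ exactly, so that only the overlaps between different functions produce error. This parallels the exact treatment of vertex degrees in graph sketches [4, 11].

## 5 Discussion and limitations

We have determined, up to powers of $\log(1/\varepsilon)$, how many coordinates must be retained to preserve a finite subset of $L^p$. For $p=1$ and polynomially small $\varepsilon$, this also gives the optimal dimension among all embeddings.

Several questions remain. We have not optimized the logarithmic factors, and do not know whether any are necessary. For fixed $\varepsilon$, we do not decide whether $d_1(n,\varepsilon)$ is sublinear in $n$. For $p>1$, our lower bound concerns designs only, and nonlinear maps may do much better when $\varepsilon$ is fixed. We recall a recent announcement of dimension $n^{o(1)}$ in that regime, which we have not checked and do not use. We claim no improvement for nonlinear maps there.

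## A Proofs of the upper bounds

We first reduce to distances of one scale and describe the secants at that scale. We then prove an abstract thinning result and iterate it. Repeated reweighting is a standard approach to sparsification; see [20, 23].

### A.1 Setup and cited results

Write $L(k)=\log(2k)$ for real $k\ge1$. We use two published results.

**Exact quadrature [21].** *Given $r$ integrable real functions on a measure space, there are at most $r$ points and positive weights whose weighted sums equal all $r$ integrals.*

**Partial colouring [17].** *Let $v_1,\dots,v_r\in\mathbb R^M$ and $c_1,\dots,c_r\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le M/16$. Then there is $x\in[-1,1]^M$, with at least $M/2$ entries equal to $\pm1$, such that $|\langle x,v_i\rangle|\le c_i\|v_i\|_2$ for all $i$.*

In [17], these entries are within an arbitrarily small distance of $\pm1$. The form above follows by compactness.

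### A.2 Key lemmas

**Lemma A.1 (Reduction to one scale).** *Let $0<\delta\le1/8$. There is a set $\Pi$ of pairs of distinct elements of $X$, and a set $Y$ of at most $2n(\log(1/\delta)+3)$ functions in $L^p_\rho$, such that:*

*(a) For all $f\ne g\in X$, some $\{f',g'\}\in\Pi$ satisfies $\|f-f'\|,\|g-g'\|\le2\delta\|f-g\|$.*

*(b) For each $\{f,g\}\in\Pi$, a positive multiple of $f-g$ is a difference of two elements of $Y$ and has norm in $(1/4,1/2]$.*

*Proof.* Order $X$ so that each $f_i$ is a farthest point from $\{f_1,\dots,f_{i-1}\}$. Let $r_i$ be its distance from that set, with $r_1=\infty$. The $r_i$ are nonincreasing, and every point of $X$ lies within $r$ of $\{f_i:r_i>r\}$. Let $\Pi$ consist of the pairs $\{f_i,f_j\}$ with $j<i$ and $\delta\|f_i-f_j\|\le r_i$.

For (a), let $D=\|f-g\|$ and choose $f',g'\in\{f_i:r_i>2\delta D\}$ within $2\delta D$ of $f,g$. Then $D/2\le\|f'-g'\|\le3D/2$, so $\{f',g'\}\in\Pi$.

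For (b), say that a pair in $\Pi$ has level $l\in\mathbb Z$ if its distance lies in $(2^{l-1},2^l]$. Let $V_l$ be the set of endpoints of such pairs, and put $Y=\bigcup_l2^{-l-1}V_l$. It remains to bound $|Y|$. Define
$$A_l=\{i:\delta2^{l-1}<r_i\le2^{l+1}\}.$$
If $\{f_i,f_j\}$ has level $l$ and $j<i$, then $i\in A_l$. If $\{f_i,f_{j'}\}$ also has level $l$ and $j'<j$, then $r_i\le r_j\le\|f_j-f_{j'}\|\le2^{l+1}$, so $j\in A_l$. Each $i\in A_l$ therefore has at most one earlier partner at level $l$ outside $A_l$, and $|V_l|\le2|A_l|$. Each index belongs to at most $\log(1/\delta)+3$ of the sets $A_l$. ∎

**Lemma A.2 (Covering by sets of fast growth).** *Every pseudometric space with $n$ points has a family $\mathcal U$ of nonempty subsets such that:*

*(a) $\sum_{U\in\mathcal U}|U|\le2n$.*

*(b) Any two points at distance at most one lie in a common member of $\mathcal U$.*

*(c) For $U\in\mathcal U$, $x\in U$ and $k\ge1$, at least $\min\{k,|U|\}$ points of $U$ lie within $8L(k)^3$ of $x$.*

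*Proof.* We use a potential of the kind found in [10]. The function $\phi(u)=2-1/L(u)$ is increasing on $[1,\infty)$, with values in $[1,2)$. Among families satisfying (b), choose one minimizing $\sum_U|U|\phi(|U|)$. Comparison with the family consisting of the whole space gives (a).

Fix $U\in\mathcal U$ and $x\in U$, and let $u=|U|$. We may assume $u\ge2$. Let $B_r$ be the closed ball in $U$ of radius $r$ about $x$, and set $b_r=|B_r|$. Replacing $U$ by $B_{r+1}$ and $U\setminus B_r$, the latter omitted if empty, preserves (b). By minimality and monotonicity of $\phi$,
$$u\phi(u)\le b_{r+1}\phi(b_{r+1})+(u-b_r)\phi(u),$$
that is, $b_r\phi(u)\le b_{r+1}\phi(b_{r+1})$.

Let $1\le k\le u/2$ and $L=L(k)$. If $b_{r+1}\le k$, then
$$\frac{b_{r+1}}{b_r}\ge\frac{\phi(2k)}{\phi(k)}\ge1+\frac1{2L(L+1)}\ge1+\frac1{4L^2}\ge2^{1/(4L^2)}.$$
For an integer $r\ge0$, the inequality $b_r\le k$ thus forces $r\le4L^2\log k=4L^3-4L^2$. Hence the ball of radius $4L^3$ has more than $k$ points. This proves (c) for $k\le u/2$.

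Taking $k=u/2$, any two balls of radius $4L(u/2)^3$ in $U$ intersect. The diameter of $U$ is therefore at most $8L(u/2)^3$, which proves (c) for $k>u/2$. ∎

**Lemma A.3 (Ranked envelopes).** *Let $Y$ be a list of $n$ functions in $L^p_\rho$. There are functions $u_1,\dots,u_N$, with $N\le2n$, having the following properties. Let $\tau_k(\theta)$ be the $k$th largest of the numbers $|u_a(\theta)|$, with $\tau_k=0$ for $k>N$. Then:*

*(a) If $f,g\in Y$ and $\|f-g\|\le1$, then $f-g=u_a-u_b$ for some $a,b$.*

*(b) $\|(|u_a|-\tau_k)_+\|\le128L(k)^3$ for all $a$ and $k$.*

*(c) $\|\tau_k\|\lesssim(n/k)^{1/p}L(k)^3$ for all $k$.*

*Proof.* Apply Lemma A.2 to $Y$ and choose $f_U\in U$ for each $U\in\mathcal U$. For each index $a=(U,f)$ with $f\in U$, set $u_a=f-f_U$. This gives $N\le2n$ and (a).

For (b), fix $a=(U,f)$ and put $R=8L(2k)^3\le64L(k)^3$. If $|U|\le2k$, then $\|u_a\|\le R$. Otherwise, there are $2k$ indices $b=(U,g)$ with $\|u_a-u_b\|\le R$. At each $\theta$, at least $k$ of them satisfy $|u_b(\theta)|\le\tau_k(\theta)$. Summing over these $2k$ indices gives
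$$k\,(|u_a|-\tau_k)_+^p\le\sum_b|u_a-u_b|^p$$
pointwise. Integrating, $\|(|u_a|-\tau_k)_+\|\le2^{1/p}R$.

For (c), we have the pointwise inequality
$$k(\tau_k-\tau_{2k})^p\le\sum_a(|u_a|-\tau_{2k})_+^p.$$
By (b), $\|\tau_k-\tau_{2k}\|\le128(N/k)^{1/p}L(2k)^3$. Sum this over $k,2k,4k,\dots$ and use $L(2^{i+1}k)\le(i+2)L(k)$ to obtain
$$\|\tau_k\|\le128(N/k)^{1/p}L(k)^3\sum_{i\ge0}2^{-i/p}(i+2)^3.\qquad∎$$

### A.3 Abstract result

**Theorem A.4 (One thinning step).** *Let $Y$ be a list of $n$ vectors in $\mathbb R^M$, and suppose that $s=M/n\ge256$. There is $w\in[0,2]^M$, with at least $M/8$ zero entries, such that*
$$\Big|\sum_{\theta=1}^M(w_\theta-1)|f_\theta-g_\theta|^p\Big|\lesssim s^{-1/\gamma}(\log s)^{3p+4}$$
*for all $f,g\in Y$ with $\|f-g\|_p\le1$.*

*Proof.* Apply Lemma A.3 with counting measure. Call $(a,b)$ *close* if $a\ne b$ and $\|u_a-u_b\|_p\le1$. It suffices to treat the differences $u_a-u_b$ of close pairs.

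**Step 1: coordinates where the Christoffel function is small.** Define the ranked Christoffel function
$$\kappa(\theta)=\sum_{j\ge0}\frac{2^j\,\tau_{2^j}(\theta)^p}{(j+1)^{3p+2}}.$$
Lemma A.3(c) gives $\sum_\theta\kappa(\theta)\lesssim n$. By Markov's inequality, $\kappa\lesssim1/s$ on a set $\Theta'$ of $M'\ge M/2$ coordinates. Since $\tau_k$ is nonincreasing in $k$, there is $A=A(p)$ such that
$$\tau_k(\theta)^p\le\frac As\min\left\{\frac{L(k)^{3p+2}}k,\frac1{\sqrt k}\right\},\qquad\theta\in\Theta',\ k\ge1.\tag{2}$$
We take $w_\theta=1$ outside $\Theta'$, and restrict all vectors to $\Theta'$ from now on. Note that $N\le4M'/s\le M'/64$.

For $j\ge0$, set
$$\lambda_j=(A2^{-j}/s)^{1/p},\qquad u_a^j=\operatorname{sign}(u_a)(|u_a|-\lambda_j)_+ .$$
By (2), $\tau_{4^j}\le\lambda_j$. In particular, $|u_a|\le\lambda_0$, and fewer than $4^j$ of the $u_a^j$ are nonzero at any coordinate. It follows that
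$$\#\{(a,b):\operatorname{supp}u_a^j\cap\operatorname{supp}u_b^j\ne\emptyset\}\le16^jM'.\tag{3}$$

Let $r_{ab}=|u_a-u_b|^p$ and $r^j_{ab}=|u_a^j-u_b^j|^p$. Soft thresholding is $1$-Lipschitz, and $u_a^j$ is obtained from $u_a^{j+1}$ by soft thresholding at $\lambda_j-\lambda_{j+1}$. Thus $r^j_{ab}$ increases to $r_{ab}$ as $j\to\infty$. Put $J=\lceil p\log s\rceil$, and choose $J'>J$ so that $\|r_{ab}-r^{J'}_{ab}\|_1\le1/s$ for all pairs. We use the decomposition
$$r_{ab}=r^J_{ab}+\sum_{j=J}^{J'-1}(r^{j+1}_{ab}-r^j_{ab})+(r_{ab}-r^{J'}_{ab}).\tag{4}$$

**Step 2: the increments.** For a close pair, $r^{j+1}_{ab}-r^j_{ab}$ is nonnegative and has $\ell^1$-norm at most one. By the mean value theorem, its entries are at most
$$p(2\lambda_0)^{p-1}\cdot2\lambda_j\lesssim2^{-j/p}/s.$$
Since $\|v\|_2^2\le\|v\|_1\|v\|_\infty$ and $2^{-J/p}\le1/s$, we get
$$\|r^{j+1}_{ab}-r^j_{ab}\|_2\lesssim s^{-1}2^{-(j-J)/(2p)}.\tag{5}$$

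Form a set of vectors $\mathcal V_j$ by considering each close pair in turn. If the supports of $u_a^{j+1}$ and $u_b^{j+1}$ meet, include the increment itself. Otherwise, the increment is the sum of the nonnegative vectors
$$|u_a^{j+1}|^p-|u_a^j|^p\qquad\text{and}\qquad|u_b^{j+1}|^p-|u_b^j|^p,$$
and we include these two. There are at most $N$ vectors of the second kind, so (3) gives $|\mathcal V_j|\le2\cdot16^{j+1}M'$. Every member of $\mathcal V_j$ obeys the bound in (5), and every increment is a sum of at most two members.

**Step 3: the leading term.** Write $v_a=u_a^J$ and define $I_{ab}$ by
$$r^J_{ab}=|v_a|^p+|v_b|^p+I_{ab}.$$
For real numbers with $|x|\ge|y|$, the mean value theorem gives
$$\big||x-y|^p-|x|^p-|y|^p\big|\lesssim|x|^{p-1}|y|.\tag{6}$$
Summing (2) over $k<4^J$, and applying Lemma A.3(b) with $k=4^J$, we obtain
$$Q:=\max_{\theta\in\Theta'}\sum_a|v_a(\theta)|^p\lesssim\frac{(\log s)^{3p+3}}s,\qquad B:=\max_a\|v_a\|_p^p\lesssim(\log s)^{3p}.$$

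Suppose that $p\le2$. For $|x|\ge|y|$, we have $|x|^{2p-2}|y|^2\le|x|^p|y|^p$. Hence (6) gives
$$\sum_{a\ne b}\|I_{ab}\|_2^2\lesssim\sum_\theta\sum_{a,b}|v_a(\theta)|^p|v_b(\theta)|^p\le M'Q^2 .$$

Suppose that $p>2$, and let $G_{ab}=\sum_\theta|v_a(\theta)|^{2p-2}|v_b(\theta)|^2$. By (6), $\|I_{ab}\|_2^2\lesssim G_{ab}+G_{ba}$. Minkowski's inequality in $\ell^{p/2}$ and the bound $|v_a(\theta)|^p\le Q$ give
$$\Big(\sum_bG_{ab}^{p/2}\Big)^{2/p}\le Q^{2/p}\sum_\theta|v_a(\theta)|^{2p-2}\le QB.$$
Therefore
$$\sum_{a\ne b}\|I_{ab}\|_2^p\lesssim N(QB)^{p/2}\lesssim M's^{-1}(QB)^{p/2}.$$

Let $q=\max\{p,2\}$, so that $1/\gamma=1/2+1/q$. In both cases, there is $\sigma>0$ with
$$\sum_{a\ne b}\|I_{ab}\|_2^q\le M'\sigma^q,\qquad\sigma\lesssim s^{-1/\gamma}(\log s)^{3p+3}.\tag{7}$$

**Step 4: partial colouring.** Put $c_j=4\sqrt{5j+12}$. We assign thresholds to four groups of vectors.

- The $N$ vectors $|v_a|^p$ have threshold $0$.
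- The $I_{ab}$ with $\|I_{ab}\|_2>8\sigma$ have threshold $0$. By (7), there are at most $M'/64$ of them.
- The other nonzero $I_{ab}$ have threshold $c_J$. By (3), there are at most $16^JM'$ of them.
- The members of $\mathcal V_j$ have threshold $c_j$, for $J\le j<J'$.

Since $e^{-c_j^2/16}\le2^{-5j-12}$, each group contributes at most $M'/64$ to the sum in the partial colouring theorem. That theorem gives $x\in[-1,1]^{\Theta'}$. Replacing $x$ by $-x$ if necessary, at least $M'/4\ge M/8$ of its entries equal $-1$. Set $w=1+x$ on $\Theta'$. For every close pair, (4) and (5) yield
$$|\langle x,r_{ab}\rangle|\lesssim c_J\sigma+\frac1s\sum_{j\ge J}c_j2^{-(j-J)/(2p)}+\frac1s\lesssim s^{-1/\gamma}(\log s)^{3p+4}.\qquad∎$$

### A.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Apply Lemma A.1 with $\delta=1/8$, and then apply Lemma A.3 to $Y$. For $\{f',g'\}\in\Pi$, we obtain $|f'-g'|\le8\tau_1\|f'-g'\|$ pointwise.

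Let $H=K(X)^{1/p}$. For $f\ne g\in X$, choose $f',g'$ as in Lemma A.1(a). Then
$$|f-g|\le|f'-g'|+|f-f'|+|g-g'|\le(12\tau_1+H/2)\|f-g\|.$$
Maximizing over $f,g$ gives $H\le24\tau_1$. By Lemma A.3(c), $C(X)\lesssim|Y|\lesssim n$. ∎

*Proof of Theorem 3.2.* Apply Lemma A.1 with $\delta=\varepsilon/32$, and let $n'=|Y|\lesssim n\log(1/\varepsilon)$. Exact quadrature gives a finite design preserving all distances in $Y$. We track the pairs in $Y$ whose original distance is at most $1/2$.

Let $\eta(s)=C_ps^{-1/\gamma}(\log s)^{3p+4}$ be the bound in Theorem A.4, and put
$$s_*=D_p\,\varepsilon^{-\gamma}\big(\log(1/\varepsilon)\big)^{\gamma(3p+4)}.$$
If $D_p$ is large enough, depending only on $p$, then $s_*\ge256$, the function $\eta$ decreases on $[s_*,\infty)$, and
$$\sum_{i\ge0}\eta\big((8/7)^is_*\big)\le4^{-p-1}\varepsilon.\tag{8}$$

While the design has more than $s_*n'$ points, apply Theorem A.4 to the vectors $(w_i^{1/p}f(\theta_i))_i$, $f\in Y$. Multiply the current weights by the new ones and discard points of weight zero. Each step multiplies the size by at most $7/8$.

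By (8), the accumulated error in the $p$th power of a tracked distance never exceeds $4^{-p-1}\varepsilon$. Inductively, these distances remain at most one, so Theorem A.4 applies to them at every step. The final design has at most $s_*n'$ points, as claimed.

By Lemma A.1(b), the $p$th power of each distance in $\Pi$ has relative error at most $\varepsilon/4$. The same is then true of the distance itself. Let $E<\infty$ be the largest relative error among all distances in $X$. For $f\ne g$ and $D=\|f-g\|$, Lemma A.1(a) and the triangle inequality give
$$\big|\|f-g\|_w-D\big|\le\frac\varepsilon4\cdot\frac{3D}2+4\delta(2+E)D.$$
Thus $E\le5\varepsilon/8+E/16$, and $E\le\varepsilon$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Theorem 3.3(a)

An $\varepsilon$-accurate design preserves $p$th powers of distances to relative error $\varepsilon'=p2^{p-1}\varepsilon$. Let $t\ge1$ be a power of two with
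$$t^{1/\gamma}\varepsilon'\le2^{-p-1}.\tag{9}$$
On $\{1,\dots,t\}^2$ with counting measure, we construct at most $3t$ functions which, together with zero, require at least $t^2/2$ points. Let $w_{il}\ge0$ be the total weight that an accurate design gives to $(i,l)$.

If $p\le2$, take the indicators $f_i$ of the rows and $g_j$ of the columns. Then
$$\|f_i\|_w^p+\|g_j\|_w^p-\|f_i-g_j\|_w^p=2w_{ij}.$$
Comparing with the same identity for unit weights gives $|w_{ij}-1|\le2t\varepsilon'<1$. Every point is needed.

If $p>2$, let $(H_{jl})$ be a Hadamard matrix of order $t$, and put $z=t^{-1/p}$. Take the row indicators $f_i$ and the functions $\pm g_j$, where $g_j(i,l)=zH_{jl}$. All have $p$th power norm $t$. The function $|f_i+g_j|^p-|f_i-g_j|^p$ vanishes outside row $i$. At $(i,l)$ it equals $\beta H_{jl}$, where
$$\beta=(1+z)^p-(1-z)^p\ge2z.$$
Since $\|f_i\pm g_j\|^p\le2^pt$, accuracy implies
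$$\Big|\sum_lH_{jl}(w_{il}-1)\Big|\le2^pt^{1+1/p}\varepsilon',\qquad\forall i,j.$$
Orthogonality and (9) give $\sum_l(w_{il}-1)^2\le t/4$. At most a quarter of the weights in each row vanish.

Now choose the largest power of two $t\le(n-1)/3$ satisfying (9). Take $\lfloor(n-1)/(3t)\rfloor$ copies of the construction on disjoint domains, sharing the zero function. They require at least
$$(n-1)t/12\gtrsim\min\{n\varepsilon^{-\gamma},n^2\}$$
points. If no such $t$ exists, this minimum is $\lesssim n$. In that case, use zero and $n-1$ disjoint indicators, which require $n-1$ points. ∎

### B.2 Proof of Theorem 3.3(b)

We combine the recursive cycles of [3, 19] with the row and column configuration above. The cycles force different edges to use largely different coordinates. The rows and columns then force each edge to use order $t^2$ of them.

**The point set.** Identify a subset of $[0,1)$ with its indicator in $L^1$. Fix integers $k,h,t\ge1$. An *edge* $e=(A,I)$ consists of a set $A$ and an interval $I$ disjoint from it. Its endpoints are $A$ and $A\cup I$. Split $I$ into equal intervals $I_1,\dots,I_k$, and define $2k$ children
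$$e_i^+=(A\cup I_{<i},\,I_i),\qquad e_i^-=(A\cup I_{>i},\,I_i),$$
where $I_{<i}=\bigcup_{j<i}I_j$, and similarly for $I_{>i}$ and $I_{\le i}$. Starting from $(\emptyset,[0,1))$, we obtain $(2k)^h$ edges at level $h$, counted with multiplicity.

For each edge $(A,I)$ at level $h$, divide $I$ into $t^2$ equal cells indexed by a $t\times t$ array. Let $R_i$ and $C_j$ be the unions of its rows and columns. The set $X$ consists of all the resulting points $A$, $A\cup I$, $A\cup R_i$ and $A\cup C_j$. It contains the endpoints of every earlier edge, and $|X|\le4t(2k)^h$.

Let $T:X\to\ell^1_d$ preserve distances within $1\pm\varepsilon$, and write $\Delta_e=T(A\cup I)-T(A)$.

**Lemma B.1 (Separating the edges).** *There are sets $S_e\subseteq\{1,\dots,d\}$ such that each coordinate belongs to exactly $2^h$ of the sets at level $h$. Moreover, the average of*
$$E_e:=|I|^{-1}\sum_{\theta\notin S_e}|\Delta_e(\theta)|$$
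*over the edges $e=(A,I)$ at level $h$ is at most $h(k+3)\varepsilon$.*

*Proof.* Give the root all coordinates, and suppose that $S_e$ has been defined for $e=(A,I)$. Its children form a closed walk through the points
$$z_i=A\cup I_{\le i},\qquad z_{k+i}=A\cup I_{>i},\qquad0\le i\le k.$$
For a coordinate $\theta$, put
$$m_i=|\Delta_{e_i^+}(\theta)|+|\Delta_{e_i^-}(\theta)|,\qquad m=\sum_{i=1}^km_i,\qquad D_i=(Tz_i-Tz_{k+i})(\theta).$$
Both arcs between $z_i$ and $z_{k+i}$ have variation at least $|D_i|$ in this coordinate, so $\xi_i:=m/2-|D_i|\ge0$. The walk has length $2|I|$, and $\|z_i-z_{k+i}\|=|I|$. Therefore $\sum_\theta\xi_i\le2\varepsilon|I|$ for each $i$.

Since $D_k=-D_0$, there is an index $i=i(\theta)\in\{1,\dots,k\}$ with $D_{i-1}D_i\le0$. For this index,
$$m_i\ge|D_i-D_{i-1}|=m-\xi_{i-1}-\xi_i.$$
It follows that
$$\sum_\theta\big(m-m_{i(\theta)}\big)\le2(k+1)\varepsilon|I|.\tag{10}$$
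Define $S_{e_i^\pm}=\{\theta\in S_e:i(\theta)=i\}$. Each coordinate of $S_e$ passes to exactly two children, which proves the first assertion.

For either sign, the vector $\sum_i|\Delta_{e_i^\pm}|-|\Delta_e|$ is nonnegative and has sum at most $2\varepsilon|I|$. The total mass of the children outside $S_e$ is thus at most $2(E_e+2\varepsilon)|I|$. Add (10) and divide by $2|I|$. This shows that the average of $E$ over the children is at most $E_e+(k+3)\varepsilon$. Induction completes the proof. ∎

**Lemma B.2 (Each edge uses many coordinates).** *If $\varepsilon t\le1/2$, then every edge at level $h$ satisfies*
$$|S_e|\ge\frac{t^2}4\,(1-7\varepsilon t-E_e).$$

*Proof.* Set $\Delta=\Delta_e/|I|$ and
$$x_i=\frac{T(A\cup R_i)-T(A)}{|I|},\qquad y_j=\frac{T(A\cup C_j)-T(A)}{|I|}.$$
Equip $\{1,\dots,d\}\times\mathbb R$ with the product of counting and Lebesgue measure. For $z\in\mathbb R^d$, let $[z]$ be the set of $(\theta,\lambda)$ with $\lambda$ strictly between $0$ and $z_\theta$. Then
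$$\big|[z]\cap[z']\big|=\tfrac12\big(\|z\|_1+\|z'\|_1-\|z-z'\|_1\big).$$
By the accuracy of $T$, each $[x_i]\cap[y_j]$ has measure within $2\varepsilon/t$ of $t^{-2}$. For $i\ne i'$, the sets $[x_i]\cap[x_{i'}]$ and $[y_i]\cap[y_{i'}]$ have measure at most $2\varepsilon/t$. Also, $|[x_i]\setminus[\Delta]|\le\varepsilon$.

Let $a=\sum_i1_{[x_i]}$, $b=\sum_j1_{[y_j]}$ and $G=\{a=b=1\}$. For nonnegative integers $a,b$,
$$ab\le1_{\{a=b=1\}}+a(a-1)+b(b-1).$$
Here $\int ab\ge1-2\varepsilon t$, while each of the last two terms has integral at most $2\varepsilon t$. Hence $|G|\ge1-6\varepsilon t$. Since $G\subseteq\bigcup_i[x_i]$, we also have $|G\setminus[\Delta]|\le\varepsilon t$. Consequently,
$$|G\cap(S_e\times\mathbb R)|\ge1-7\varepsilon t-E_e.$$

On the half-line $\{\theta\}\times(0,\infty)$, the sets $[x_i]$ are nested, as are the sets $[y_j]$. The part of $G$ on that half-line therefore lies in a single $[x_i]\cap[y_j]$, and has measure at most $2/t^2$. The same holds on the negative half-line. Each coordinate contributes at most $4/t^2$, and the lemma follows. ∎

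*Proof of Theorem 3.3(b).* Suppose that $\varepsilon t\le1/28$ and $h(k+3)\varepsilon\le1/4$. Summing Lemma B.2 over level $h$ and using Lemma B.1 gives
$$2^hd=\sum_e|S_e|\ge(2k)^ht^2/8,\qquad\text{so}\qquad d\ge k^ht^2/8.$$
Given $\varepsilon\le n^{-\alpha}$, choose
$$h=\lceil2/\alpha\rceil,\qquad t=\left\lfloor\min\left\{\frac1{28\varepsilon},\frac n{2^{h+2}}\right\}\right\rfloor,\qquad k=\left\lfloor\frac12\Big(\frac n{4t}\Big)^{1/h}\right\rfloor.$$
If $n$ is large enough in terms of $\alpha$, then $t,k\ge1$ and
$$h(k+3)\varepsilon\le h(n^{\alpha/2}+3)n^{-\alpha}\le1/4.$$
Moreover, $|X|\le n$ and $k\ge\frac14(n/4t)^{1/h}$. We conclude that
$$d\ge4^{-h}\,nt/32\ge c_\alpha\min\{n/\varepsilon,n^2\}.$$
For the remaining bounded values of $n$, the inequality $d\ge1$ suffices after decreasing $c_\alpha$. ∎
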